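# A nearly optimal Jacobian-free method for degenerate symmetric monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $g:\mathbb R^n\to\mathbb R^n$ be of class $C^r$, $r\ge1$, with a symmetric positive semidefinite Jacobian everywhere, and suppose that $g$ has a zero. No nonsingularity, error bound or uniqueness is assumed. We give a method that uses only values of $g$ and asymptotically spends at most $1.52\,n/r$ evaluations per halving of the residual. Every deterministic method spends at least $n/(r+3)$ on some such map, even if it is given all derivatives. When the Jacobian has corank at most one at a zero, the infimum of this cost over all methods is exactly $1/r$, in every dimension. Arithmetic is exact, only evaluations are counted, and the length of the initial phase depends on $g$.

**Keywords** Symmetric nonlinear equations · Singular Jacobian · Secant method · Cutting planes · Convergence rate

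**Mathematics Subject Classification** 65H10 · 65K05 · 90C25 · 90C60

## 1 Introduction

We study the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is of class $C^r$, $r\ge1$, and $\nabla g(x)$ is symmetric and positive semidefinite for every $x$. Equivalently, $g=\nabla f$ for a convex function $f\in C^{r+1}$.

Jacobian-free methods for symmetric systems were developed by Li and Fukushima [11], among others. Yuan, Wei and Lu [19] asked for a method that computes no Jacobian, converges without nondegeneracy, and is fast. Under conditions on their BFGS matrices, they prove $\|g(x_k)\|\to0$ without nondegeneracy, but with no rate. Their quadratic rate assumes $c\|x-x^*\|\le\|g(x)\|$ near the solution $x^*$, which makes $\nabla g(x^*)$ nonsingular again. It also assumes that the BFGS matrices approach the Jacobian, which makes $\nabla g(x^*)$ symmetric and semidefinite. This leads to our question: how fast can a Jacobian-free method solve (1.1) when no form of nondegeneracy is assumed?

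Superlinear rates are known under a local error bound [18,20], and under Hölderian error bounds with exponent above $1/2$ (see Lee and Wright [8]). Without such conditions, the benchmark in fixed dimension is the centre of gravity method [9,13]. It needs $O(n)$ evaluations per bit of accuracy, which is optimal for general convex functions [12]. Cutting planes also work under the Minty condition [1]. These bounds do not improve with $r$. Higher smoothness does improve dimension-free bounds [2,7], but without regularity those remain polynomial in the reciprocal of the accuracy. We know of no published result that determines how the best linear rate for (1.1) depends on both $n$ and $r$.

A *method* is a deterministic rule that chooses each point $x_{k+1}$ from $g(x_1),\dots,g(x_k)$. Its root-convergence factor (cf. [14]) on $g$ is

$$R=\limsup_{k\to\infty}\Big(\min_{j\le k}\|g(x_j)\|\Big)^{1/k}.$$

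Here $k$ counts every evaluation. For a zero $x^*$, the *flat subspace* is

$$V=\{v:\ f(x^*+tv)-f(x^*)=o(|t|^{r+1})\text{ as }t\to0\}.$$

It is a subspace by convexity, and it lies in $\ker\nabla g(x^*)$. For $1\le\nu\le n$, let $\mathcal G(n,r,\nu)$ consist of the maps $g$ as above that have a zero with $\dim V\le\nu$. Thus $\mathcal G(n,r,n)$ contains every solvable problem (1.1). Let $R^*(n,r,\nu)$ be the infimum over all methods of the supremum of $R$ over this class. We prove that

$$2^{-(r+3)/\nu}\le R^*(n,r,\nu)\le\gamma_\nu^{\,r/\nu},\qquad \gamma_\nu=1-\Big(\frac{\nu}{\nu+1}\Big)^\nu<1-\frac1e, \tag{1.2}$$

and that

$$R^*(n,r,1)=2^{-r}. \tag{1.3}$$

So smoothness divides the classical cost per bit by $r$, and directions that are not flat are asymptotically free. The lower bounds allow the method to see all derivatives. Hence Jacobians and higher derivatives can improve the asymptotic cost by at most an absolute constant factor.

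The reason for the gain is as follows. Along $V$, each bit in the position of $x^*$ is worth $r$ bits in the residual. The other variables must be found much more accurately, and solving for them before every cut would consume the gain. We show that if $f-f(x^*)$ vanishes to order $d$ in some direction, then convexity forces its derivative of order $d-1$ in that direction to be almost affine inside low sublevel sets (Lemma 3.2). Near $x^*$, one secant model of these derivatives therefore eliminates the other variables during an arbitrarily large reduction of the level.

Several ingredients are classical. Grading directions by order of vanishing follows Schulz [15]. Replacing singular equations by derivatives is the idea of deflation [10], and the secant model is Wolfe's [17]. The successive choice of simplex vertices follows Betke and Henk [3], and the restarts use identification by enumeration [4]. The lower bound adapts the resisting oracle of [12], with local smoothing in the spirit of [6].

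Section 2 states the method, Section 3 proves its rate, and Section 4 proves the lower bounds. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$th coordinate vector, and $D^kf(x)[h^k]$ is the $k$th derivative of $f$ along $h$.

## 2 The new method

A *state* consists of a level $\lambda>0$, affinely independent points $z_0,\dots,z_n\in\mathbb R^n$, and a full-dimensional polytope $P\subset\mathbb R^p$. We write

$$\operatorname{wd}(P,b)=\max_{y,y'\in P}b^T(y-y').$$

All free choices within a run are made by a fixed rule.

**Algorithm 1.**

*Initial:* Choose an ordering of the coordinates, an integer $0\le m\le n$, and even integers $2\le d_1\le\dots\le d_m\le r+1$. Put $p=n-m$ and write $x=(u,y)\in\mathbb R^m\times\mathbb R^p$. Choose $\alpha,\theta\in(0,1)$ and a state. Set $B=(1+2/\alpha)^n$ and $\sigma=1/((n+1)B)$.

*Step 1 (secant model):* Let $\bar z$ be the mean of the $z_j$, and put $z_j'=(z_j+\bar z)/2$. For $i=1,\dots,m$, find

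$$h_i\in\lambda^{1/d_i}e_i+\operatorname{span}\{e_1,\dots,e_{i-1}\}\quad\text{with}\quad\nabla a_l^Th_i=0\quad(l<i),$$

and let $a_i$ be the affine function that agrees at $z_0',\dots,z_n'$ with

$$\psi_i(x)=\sum_{k=0}^{d_i-2}(-1)^k\binom{d_i-2}{k}\,h_i^Tg\big(x+(d_i/2-1-k)h_i\big). \tag{2.1}$$

Let $X(y)$ be the point $(u,y)$ at which $a_1=\dots=a_m=0$. If one of these linear systems is singular, the algorithm *breaks down*.

*Step 2 (cuts):* For $j=0,\dots,p$, find a point $y_j$ as follows. If $j\ge1$, first fix $\zeta_j\ne0$ orthogonal to $y_l-y_0$ for all $l<j$.

- (a) Let $c$ be the centroid of $P$. If $j=0$, put $y=c$. Otherwise let $y$ maximize $|\zeta_j^T(y-y_0)|$ over $c+\alpha(P-c)$.
- (b) Evaluate $g(X(y))$ and form $b=\nabla(f\circ X)(y)$ by the chain rule.
- (c) If $\operatorname{wd}(P,b)\le\theta\lambda/\alpha$, accept $y_j=y$. Otherwise make the *cut*
$$P:=\{y'\in P:\ b^T(y'-y)\le\theta\lambda\}$$
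and return to (a).

*Step 3 (new state):* Let $\bar y$ be the mean of the $y_j$. Set

$$z_j:=X(y_j)\ \ (0\le j\le p),\qquad z_{p+i}:=X(\bar y)+\sigma\theta^{1/d_i}h_i\ \ (1\le i\le m),\qquad\lambda:=\theta\lambda.$$

*Step 4 (trust-region step):* Put $\Delta=\lambda^{1/(r+1)}$. Let $q$ be the polynomial map of degree below $r$ in each variable that interpolates $s\mapsto g(z_0+s)$ on the grid $(\Delta/r)\{1,\dots,r\}^n$. Find $s$ that minimizes $\|q(s)\|$ subject to $\|s\|\le\Delta$. Evaluate $g(z_0+s)$ and go to Step 1.

*Remark* (i) If $m=0$, then $X$ is the identity. If $p=0$, then $P$ is a point and no cut occurs. If $m=n$ and every $d_i=2$, Step 1 is the multipoint secant step of [17].

(ii) We call Steps 1–4 a *cycle*. Apart from one evaluation per cut, a cycle uses at most $K=n(n+1)r+n+r^n+2$ evaluations. This number does not depend on $\theta$.

Suitable initial data depend on $g$. They are found by restarts.

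**Algorithm 2.**

*Initial:* Choose $r$ and a target $\varrho\in(0,1)$. List all initial data for Algorithm 1 in which $\alpha,\theta,\lambda$ and the $z_j$ are rational and $P$ is a rational box, so that each occurs infinitely often. Set $i=1$.

*Step 1:* Run Algorithm 1 with the $i$th data. Abandon the run if it breaks down, or if for some $k\ge1$ its first $k$ residual norms all exceed $i\varrho^k$.

*Step 2:* Set $i:=i+1$ and go to Step 1.

**Lemma 2.1** *In Algorithm 1, each cut multiplies the volume of $P$ by at most $\gamma_p+2p\alpha$. If Step 2 ends, then $y_0,\dots,y_p$ are affinely independent. With respect to them, every point of the final $P$ has barycentric coordinates of modulus at most $B$.*

*Proof* Grünbaum's theorem [5] states that a half-space whose boundary passes through the centroid of a convex body in $\mathbb R^p$ contains at most the fraction $\gamma_p$ of its volume. A point $y'$ that survives a cut satisfies $b^T(y'-c)\le2\alpha\operatorname{wd}(P,b)$.

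Let $S$ be the volume of any section of $P$ orthogonal to $b$. The two cones over this section with apexes extreme in the directions $\pm b$ give $S\operatorname{wd}(P,b)/(p\|b\|)\le\operatorname{vol}P$. So the slab $0\le b^T(y'-c)\le2\alpha\operatorname{wd}(P,b)$ contains at most the fraction $2p\alpha$ of $P$. This proves the first claim.

Let $P_j$ be the polytope when $y_j$ is accepted, $j\ge1$. The number $|\zeta_j^T(y_j-y_0)|$ is a maximum over a set with interior, so it is positive. This gives affine independence. Every $y\in P_j$ equals $\alpha^{-1}y'-(\alpha^{-1}-1)c$ with $y'\in c+\alpha(P_j-c)$. Hence

$$|\zeta_j^T(y-y_0)|\le(2/\alpha)|\zeta_j^T(y_j-y_0)|\qquad(y\in P_j).$$

For $y$ in the final polytope, write $y-y_0=\sum_{l\ge1}\beta_l(y_l-y_0)$ and multiply by $\zeta_j^T$. The terms with $l<j$ vanish, and $y,y_l\in P_j$ for $l>j$. Therefore $|\beta_j|\le(2/\alpha)(1+\sum_{l>j}|\beta_l|)$. Backward induction gives $1+\sum_{l\ge1}|\beta_l|\le(1+2/\alpha)^p\le B$. □

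## 3 Convergence analysis

Throughout this section we assume the following.

**Assumption i** (A) $g=\nabla f$, where $f$ is convex and of class $C^{r+1}$ on $\mathbb R^n$, $r\ge1$.

(B) $g$ has a zero $x^*$.

We normalize $f(x^*)=0$, so that $f\ge0$.

**Lemma 3.1** *There are an ordering of the coordinates, even integers $2\le d_1\le\dots\le d_m\le r+1$, and vectors $v_l\in e_l+\operatorname{span}\{e_1,\dots,e_{\min(l-1,m)}\}$, $1\le l\le n$, such that:*

- *(a) for $i\le m$, $f(x^*+tv_i)=\mu_it^{d_i}+o(t^{d_i})$ with $\mu_i>0$;*
- *(b) for $i\le m$, the linear form $\ell_i(w)=D^{d_i}f(x^*)[v_i^{d_i-1},w]$ vanishes at $v_l$ for all $l>i$;*
- *(c) $v_{m+1},\dots,v_n$ is a basis of $V$.*

*Proof* Define the order of $v$ as the least $k\le r+1$ with $D^kf(x^*)[v^k]\ne0$, and as $\infty$ if there is none. Since $f\ge0$, a finite order is even and the corresponding derivative is positive. The inequality

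$$f(x^*+t(v+w))\le\tfrac12f(x^*+2tv)+\tfrac12f(x^*+2tw) \tag{3.1}$$

shows that the order of a sum is at least the smaller of the two orders.

Start with $v_l=e_l$. At stage $i$, stop with $m=i-1$ if none of $v_i,\dots,v_n$ has finite order. Otherwise reorder coordinates $i,\dots,n$ so that $v_i$ has the least order $d_i$. Then $\ell_i(v_i)=d_i!\,\mu_i>0$. For $l>i$, replace $v_l$ by $v_l-\ell_i(v_l)v_i/\ell_i(v_i)$. The new vectors have order at least $d_i$. This gives (a), (b) and $v_{m+1},\dots,v_n\in V$.

Conversely, let $w\in V$ and $i\le m$. By (3.1), the polynomial $\tau\mapsto D^{d_i}f(x^*)[(v_i+\tau w)^{d_i}]/d_i!$ takes values in $[0,2^{d_i-1}\mu_i]$. It is therefore constant, so $\ell_i(w)=0$. By (b), the coefficients of $v_1,\dots,v_m$ in $w$ vanish one after another. □

From now on, Algorithm 1 uses the ordering and the integers of Lemma 3.1. Thus $p=\dim V$. Write $x^*=(u^*,y^*)$, set $d_l=r+1$ for $l>m$, and define

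$$w_l=\lambda^{1/d_l}v_l,\qquad F_\lambda(\xi)=\lambda^{-1}f\Big(x^*+\sum_{l=1}^n\xi_lw_l\Big).$$

Convexity gives $0\le F_\lambda(\xi)\le(n\lambda)^{-1}\sum_lf(x^*+n\xi_lw_l)$. A convex function bounded on a ball is Lipschitz on a smaller concentric ball, with a constant that depends only on the bound and the radii. We obtain:

**(F)** On each bounded set, the functions $F_\lambda$ are uniformly bounded and uniformly Lipschitz as $\lambda\to0$. They tend to zero uniformly on its intersection with $\{\xi_1=\dots=\xi_m=0\}$.

We also use Taylor's formula in the following form. If $2\le d\le r+1$, $x\to x^*$, $\lambda\to0$ and $\|h\|=O(\lambda^{1/d})$, then uniformly for bounded $t$,

$$f(x+th)=\sum_{k<d}\frac{t^k}{k!}D^kf(x)[h^k]+\frac{t^d}{d!}D^df(x^*)[h^d]+o(\lambda). \tag{3.2}$$

The remainder is still $o(\lambda)$ after one differentiation in $t$. Both facts follow from the continuity of $D^df$. Put

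$$\Psi_d(x,h)=D^{d-1}f(x)[h^{d-1}].$$

The next lemma is the central one. It says that $\Psi_d(\cdot,h)$ almost preserves affine relations.

**Lemma 3.2** *Fix an even $d$ with $2\le d\le r+1$, an integer $N$, and $t_0>0$. Consider a sequence of data along which $\lambda\to0$, $\|h\|=O(\lambda^{1/d})$, $x^0,\dots,x^N\to x^*$, and*

$$\max_{|t|\le t_0}f(x^j+th)=O(\lambda)\qquad(0\le j\le N). \tag{3.3}$$

*Then $\Psi_d(x^j,h)=O(\lambda)$. If moreover $\beta_j=O(1)$, $\sum_j\beta_j=0$ and $\sum_j\beta_jx^j=0$, then*

$$\sum_j\beta_j\Psi_d(x^j,h)=o(\lambda).$$

*Proof* Let $x=\sum_j\pi_jx^j$ be a convex combination, with weights that may vary along the sequence. By convexity, (3.3) also holds for $x$. The polynomial in (3.2) is thus $O(\lambda)$ on $[-t_0,t_0]$, and so are its coefficients. This includes the first claim.

Define

$$\Gamma_k=\frac1{\lambda\,k!}\Big(\sum_j\pi_jD^kf(x^j)[h^k]-D^kf(x)[h^k]\Big)\qquad(0\le k<d).$$

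These numbers are bounded. Insert (3.2) into Jensen's inequality $\sum_j\pi_jf(x^j+th)\ge f(x+th)$. The terms of degree $d$ cancel, so for every fixed real $t$,

$$\sum_{k<d}\Gamma_kt^k\ge-o(1).$$

Every limit point of $(\Gamma_0,\dots,\Gamma_{d-1})$ therefore defines a polynomial that is nonnegative on $\mathbb R$. Since $d-1$ is odd, its coefficient of $t^{d-1}$ is zero. Hence $\Gamma_{d-1}\to0$.

The positive and negative parts of $\beta$ have the same bounded sum $S$, and we may assume $S>0$. Divided by $S$, they represent the same point $x$ as a convex combination. Apply the preceding conclusion to both representations and subtract. □

**Lemma 3.3** *Let $i\le m$. Then $\Psi_{d_i}(x^*,w_i)=0$, and as $\lambda\to0$,*

$$\lambda^{-1}\Psi_{d_i}(x^*+w_l,w_i)=\begin{cases}O(1),&l<i,\\ d_i!\,\mu_i+o(1),&l=i,\\ o(1),&i<l\le n.\end{cases}$$

*Proof* The first claim follows from Lemma 3.1(a). By (F), Lemma 3.2 applies with $d=d_i$ and $h=w_i$ to the points $x^*$, $x^*+w_l/2$ and $x^*+w_l$. In particular, the displayed quantity is bounded for every $l$.

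This quantity equals $\chi(\tau)/\tau^{a}$, where

$$\chi(\tau)=\Psi_{d_i}(x^*+\tau v_l,v_i),\qquad\tau=\lambda^{1/d_l},\qquad a=d_l/d_i.$$

Let $l\ge i$, so that $a\ge1$. If $a=1$, the limit is $\chi'(0)=\ell_i(v_l)$, as required. If $a>1$, Lemma 3.2 and $\chi(0)=0$ give $\chi(\tau)=2\chi(\tau/2)+o(\tau^a)$. The finite number $S=\limsup_{\tau\downarrow0}|\chi(\tau)|/\tau^a$ then satisfies $S\le2^{1-a}S$, so $S=0$. □

Fix $\theta\in(0,1)$ and $\alpha\in(0,1)$, with $\gamma_p+2p\alpha<1$ if $p\ge1$. Put

$$M=\max\{1+1/\alpha,\ B+2n/\sigma,\ 1+\mu_1,\dots,1+\mu_m\}.$$

A state is *$\delta$-admissible* if:

- (A1) $\lambda\le\delta$, and $P$ and the $y$-parts of all $z_j$ lie within distance $\delta$ of $y^*$;
- (A2) $f(z_j)\le M\lambda$ for all $j$;
- (A3) the barycentric coordinates of $x^*,x^*+w_1,\dots,x^*+w_n$ with respect to the $z_j$ have modulus at most $M$;
- (A4) $P$ contains the cube $C_\lambda=y^*+\lambda^{1/(r+1)}[-1,1]^p$.

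For every $\delta>0$ there is such a state with rational data. Take a small rational box $P$ with $y^*$ in its interior, and then a small rational $\lambda$. The points $x^*,x^*+w_1,\dots,x^*+w_n$ satisfy the conditions on the $z_j$ strictly, so nearby rational points satisfy them too.

**Lemma 3.4** *Along any sequence of $\delta$-admissible states with $\delta\to0$, we have $z_j\to x^*$, and Step 1 eventually does not break down. Moreover,*

$$h_i=w_i+\sum_{l<i}o(1)\,w_l\qquad(i\le m), \tag{3.4}$$

*and, uniformly for $\eta\in[-1,1]^p$,*

$$X\big(y^*+\lambda^{1/(r+1)}\eta\big)=x^*+\sum_{l>m}\eta_{l-m}w_l+\sum_{l\le m}o(1)\,w_l. \tag{3.5}$$

*Consequently, $\max_{y\in C_\lambda}f(X(y))=o(\lambda)$.*

*Proof* Suppose that $\|z_j-x^*\|\ge\epsilon>0$ along a subsequence. Consider the points of the segments $[x^*,z_j]$ at distance $\epsilon$ from $x^*$. By (A1), (A2) and convexity, they accumulate at a point $x^*+w$ where $f$ vanishes and $w\ne0$ has zero $y$-part. Then $f$ vanishes on $[x^*,x^*+w]$, so $w$ has infinite order. This contradicts Lemma 3.1(c). Hence $z_j\to x^*$.

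We prove (3.4) by induction, starting from $h_1=w_1$. Assume it for $i$. Since $d_l\le d_i$ for $l<i$, we have $\|h_i\|=O(\lambda^{1/d_i})$.

Formula (2.1) is the central difference of order $d_i-2$ of $t\mapsto\frac{d}{dt}f(x+th_i)$ at $0$. This difference annihilates the odd power $t^{d_i-1}$ and all powers below $t^{d_i-2}$, and it sends $t^{d_i-2}$ to $(d_i-2)!$. By (3.2),

$$\psi_i(z_j')=\Psi_{d_i}(z_j',h_i)+o(\lambda). \tag{3.6}$$

By (A3) and (3.4), $h_i$ is a combination of the $z_j$ with bounded coefficients of sum zero. So for some fixed $t_0>0$, the points $\bar z+2th_i$ with $|t|\le t_0$ lie in the convex hull of the $z_j$. The points $z_j'+th_i$ then lie there as well. By (A2), each $z_j'$ satisfies (3.3) with $h=h_i$.

Let $x$ be one of $x^*,x^*+w_1,\dots,x^*+w_n$. It satisfies (3.3) by (F). Its barycentric coordinates with respect to the $z_j'$ are bounded by (A3). Lemma 3.2 and (3.6) now give

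$$a_i(x)=\Psi_{d_i}(x,h_i)+o(\lambda).$$

By (F) and (3.4), $f(x+th_i)-f(x+tw_i)=o(\lambda)$ uniformly for $|t|\le1$. Comparing coefficients in (3.2), we obtain

$$a_i(x)=\Psi_{d_i}(x,w_i)+o(\lambda).$$

Put $A_{il}=\lambda^{-1}\nabla a_i^Tw_l$. Lemma 3.3 yields

$$a_i(x^*)=o(\lambda),\quad A_{il}=O(1)\ (l<i),\quad A_{ii}\to d_i!\,\mu_i,\quad A_{il}\to0\ (l>i). \tag{3.7}$$

The same holds for the earlier rows, so the leading $i\times i$ block of $A$ eventually has a bounded inverse. If $i<m$, write $h_{i+1}=w_{i+1}+\sum_{l\le i}\xi_lw_l$. Its defining equations have this block as their matrix and a right-hand side tending to zero. This proves (3.4) for $i+1$.

Similarly, write the left side of (3.5) as $x^*+\sum_{l>m}\eta_{l-m}w_l+\sum_{l\le m}\xi_lw_l$. By (3.7), the equations $a_1=\dots=a_m=0$ have a unique solution $\xi$, and it tends to zero uniformly in $\eta$. The last claim follows from (F). □

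**Lemma 3.5** *For all sufficiently small $\delta$, a cycle that starts from a $\delta$-admissible state ends, and its new state is $\delta$-admissible.*

*Proof* It suffices to prove this for all late terms of an arbitrary sequence as in Lemma 3.4. Put $\lambda_+=\theta\lambda$. Since $\theta$ is fixed, we eventually have $f\circ X\le\lambda_+$ on $C_\lambda$.

For $y'\in C_\lambda$ and any point $y$ tested in Step 2, convexity gives

$$b^T(y'-y)\le f(X(y'))-f(X(y))\le\lambda_+.$$

So no cut removes a point of $C_\lambda$. By Lemma 2.1, Step 2 ends. Condition (A4) persists because $C_{\lambda_+}\subset C_\lambda$. Condition (A1) persists because $P$ only shrinks and the $y$-parts of the new points lie in the old $P$.

At an accepted point,

$$f(X(y_j))\le f(X(y^*))+b^T(y_j-y^*)\le(1+1/\alpha)\lambda_+. \tag{3.8}$$

Put $h_i^+=\theta^{1/d_i}h_i$ and $w_l^+=\theta^{1/d_l}w_l$. By Lemma 2.1 and the choice of $\sigma$, we can write $\bar y=\sigma y^*+(1-\sigma)y'$ with $y'$ in the convex hull of the $y_j$. Hence

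$$X(\bar y)+\sigma h_i^+=\sigma\big(X(y^*)+h_i^+\big)+(1-\sigma)X(y').$$

By (3.4), (3.5) and (F), $f(X(y^*)+h_i^+)=(\mu_i+o(1))\lambda_+$. Together with (3.8) and convexity, this proves (A2) for the new state.

Again by (3.4) and (3.5), each of $x^*,x^*+w_1^+,\dots,x^*+w_n^+$ eventually has the form

$$X(y)+\sum_{i\le m}\xi_ih_i^+,\qquad y\in C_\lambda,\quad|\xi_i|\le2.$$

In terms of the new points, $h_i^+=(z_{p+i}-X(\bar y))/\sigma$, and $X(\bar y)$ is the mean of $z_0,\dots,z_p$. Lemma 2.1 therefore bounds all barycentric coordinates by $B+2n/\sigma\le M$. This is (A3). □

**Theorem 3.1** *Let Assumption i hold, and let Algorithm 1 use the ordering and integers of Lemma 3.1. Let $\varrho>\gamma_p^{r/p}$ if $p\ge1$, and $\varrho>0$ if $p=0$. For all sufficiently small $\alpha$ and $\theta$, there is $\delta>0$ such that the algorithm, started from any $\delta$-admissible state, never breaks down and has $R<\varrho$.*

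*Proof* Take $\delta$ so small that Lemma 3.5 applies and, by Lemma 3.4, all $\delta$-admissible states have $\|z_0-x^*\|\le1$. After $t$ cycles the level is $\lambda_t=\theta^t\lambda_0$.

Consider Step 4, and let $\hat x$ minimize $f(x)+M\lambda\|x-z_0\|^2/\Delta^2$. Comparison with $z_0$ and (A2) give $\|\hat x-z_0\|\le\Delta$. The optimality condition then gives $\|g(\hat x)\|\le2M\lambda/\Delta=2M\Delta^r$.

The interpolation reproduces polynomials of total degree below $r$, and its norm is unchanged by scaling. Thus $\|q(s)-g(z_0+s)\|=O(\Delta^r)$ for $\|s\|\le\Delta$, uniformly over the cycles. Comparing the step $s$ with $\hat x-z_0$, we find that cycle $t$ evaluates a point with

$$\|g(z_0+s)\|=O\big(\lambda_t^{r/(r+1)}\big)=O(e^{-rLt}),\qquad L=\frac{\ln(1/\theta)}{r+1}.$$

Let $p\ge1$, put $\gamma=\gamma_p+2p\alpha$, and let $N_t$ be the number of cuts in the first $t$ cycles. By (A4) and Lemma 2.1, $\lambda_t^{p/(r+1)}=O(\gamma^{N_t})$. So these cycles use at most

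$$t\Big(K+\frac{pL}{\ln(1/\gamma)}\Big)+O(1)$$

evaluations. It follows that

$$R\le\exp\Big(-\frac{rL}{K+pL/\ln(1/\gamma)}\Big).$$

The right side tends to $\gamma_p^{r/p}$ as $\alpha,\theta\to0$. If $p=0$, there are no cuts, and $R\le e^{-rL/K}$, which tends to zero with $\theta$. □

**Theorem 3.2** *Let $1\le\nu\le n$ and $\gamma_\nu^{r/\nu}<\varrho<1$. Then Algorithm 2 has $R\le\varrho$ for every $g\in\mathcal G(n,r,\nu)$.*

*Proof* The numbers $\gamma_p^{r/p}$ increase with $p$. By Theorem 3.1, some data in the list give a run with $R<\varrho$. For this run there is $C$ such that the least of the first $k$ residual norms is at most $C\varrho^k$ for all $k$. These data occur at some position $i\ge C$, and there they cannot be abandoned.

Hence some run is never abandoned. It satisfies its test for all $k$, and only finitely many evaluations precede it. Thus $R\le\varrho$. □

This proves the upper bounds in (1.2) and (1.3). Since $1-1/e<2^{-1/1.52}$, we may take $\nu=n$ and $\varrho=2^{-r/(1.52n)}$, which is the cost stated in the abstract.

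*Remark* Interleave the methods for $r=4^j$, $j\ge1$, with this choice of $\varrho$, and give the $j$th the fraction $2^{-j}$ of all evaluations. If Assumption i holds with $g\in C^\infty$, the combined method has $R\le2^{-2^j/(1.52n)}$ for every $j$. Its least residual therefore converges R-superlinearly.

## 4 Lower bounds

In this section a method may see the whole germ of $g$ at each point it chooses. In particular, it may use every derivative that exists there.

**Theorem 4.1** *Let $1\le\nu\le n$ and $r\ge1$. For every such deterministic method there are $C>0$ and $g\in\mathcal G(n,r,\nu)$ with*

$$\|g(x_k)\|\ge C\,2^{-(r+3)k/\nu}\qquad(k\ge1).$$

*The map $g$ has a unique zero, and its Jacobian there has corank $\nu$.*

*Proof* We may assume $n=\nu$. The general case follows by adding $\frac12\|u\|^2$ to $f$ in the other variables. Put

$$\kappa=2^{-r-3},\qquad\tau=5\kappa,\qquad\omega=\tfrac12-\tau.$$

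Bernoulli's inequality and $r2^{-r}\le\frac12$ give $\omega^r\ge2^{-r}(1-10r\kappa)\ge3\kappa$.

*Construction.* Divide the queries into rounds $t=0,1,\dots$ of $\nu$ queries each. We build cubes $Q_t=c_t+\omega^t[-1,1]^\nu$ with $c_0=0$.

Let $x$ be query $j$ of round $t$. Among the coordinates not yet used in this round, choose $i=i(t,j)$ to maximize $|(x-c_t)_i|$. Set

$$(c_{t+1})_i=(c_t)_i-\tfrac12\omega^t\operatorname{sign}(x-c_t)_i, \tag{4.1}$$

where $\operatorname{sign}0=1$. Then $Q_{t+1}\subset\operatorname{int}Q_t$, and the cubes shrink to a point $x^*$. Define two affine functions

$$L_{t,j}^\pm(x')=\kappa^t\big[\pm(x'-c_{t+1})_{i(t,j)}-\omega^{t+1}-\tau\omega^t\xi_{t,j}^\pm\big].$$

Here the $\xi_{t,j}^\pm$ are independent random variables. Each has a smooth density that depends only on $j$ and has compact support in $(\frac{j-1}{2\nu},\frac j{2\nu})$.

Answer the query with the gradient of the expected maximum of all affine functions defined so far. We shall show that these answers agree with $g=\nabla f$, where

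$$f=\mathbb E\sup_tG_t,\qquad G_t=\max_{j,\pm}L_{t,j}^\pm.$$

This function is finite and convex. It is nonnegative because $G_t(x)\to0$ for each $x$. Also $f(x^*)=0$, because $G_t\le0$ on $Q_{t+1}$.

*Domination.* Put $\rho_t(x)=\|x-c_{t+1}\|_\infty-\omega^{t+1}$. Then

$$\kappa^t(\rho_t-\tfrac12\tau\omega^t)\le G_t\le\kappa^t\rho_t,\qquad\rho_{t'}\le\rho_t+\omega^t\quad(t'>t).$$

On the open set $U_t=\{\rho_t>\frac34\tau\omega^t\}$, it follows that

$$G_{t'}\le\kappa^{t+1}\Big(1+\frac4{3\tau}\Big)\rho_t=\Big(\kappa+\frac4{15}\Big)\kappa^t\rho_t<\frac13\kappa^t\rho_t<G_t\qquad(t'>t). \tag{4.2}$$

*Consistency.* Let $x$ be query $j$ of round $t$, and $i=i(t,j)$. By (4.1),

$$|(x-c_{t+1})_i|=|(x-c_t)_i|+\tfrac12\omega^t\ge|(x-c_{t+1})_{i'}|$$

for every coordinate $i'$ used later in the round. The supports of the densities are ordered and separated. So in a neighbourhood of $x$ independent of the random variables, the later functions of round $t$ lie below $\max_\pm L_{t,j}^\pm$.

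Moreover $\rho_t(x)\ge\tau\omega^t$, so (4.2) excludes all later rounds near $x$. The answer given at $x$ is therefore the germ of $\nabla f$.

*Smoothness.* For $x\ne x^*$, let $t$ be the least index with $x\in U_t$. It exists because $\rho_t(x)\to\|x-x^*\|_\infty$. It tends to infinity as $x\to x^*$, because $\rho_t(x)\le\|x-x^*\|_\infty$. If $t\ge1$, then $x\notin U_{t-1}$ gives

$$\|x-c_{t-1}\|_\infty\le\omega^{t-1}\big(\tfrac12+\omega+\tfrac34\tau\big)<\omega^{t-1}.$$

Thus $x\in\operatorname{int}Q_{t-1}$, where $G_0,\dots,G_{t-2}\le0$. Since $G_t>0$ on $U_t$, (4.2) shows that only rounds $t-1$ and $t$ matter near $x$. For $t=0$, only round $0$ matters.

The expected maximum of finitely many of our affine functions is smooth. Indeed, it is the convolution of the maximum function with a smooth density, composed with an affine map. So $f$ is smooth near $x$, and for $t\ge1$ it equals there

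$$(\kappa\omega)^{t-1}\Phi\big((\,\cdot\,-c_{t-1})/\omega^{t-1}\big).$$

The smooth function $\Phi$ is determined by the signs and coordinate orders in two rounds, so it belongs to a finite family. Its argument lies in $[-1,1]^\nu$. Hence

$$\|D^kf(x)\|=O\big((\kappa\omega^{1-k})^t\big)=O(3^{-t})\qquad(1\le k\le r+1).$$

All these derivatives tend to zero at $x^*$. By the mean value theorem, applied successively, $f\in C^{r+1}$ and its derivatives up to order $r+1$ vanish at $x^*$. Also $f>0$ away from $x^*$ by (4.2).

*Residuals.* At a query $x$ of round $t$, we have $f(x)\ge\kappa^t\rho_t(x)/3$ and

$$\|x-x^*\|\le\sqrt\nu\,(\rho_t(x)+\omega^t)\le\sqrt\nu\,(1+1/\tau)\rho_t(x).$$

Convexity gives

$$\|g(x)\|\ge\frac{f(x)}{\|x-x^*\|}\ge\frac{\kappa^t}{3\sqrt\nu\,(1+1/\tau)}.$$

Query $k$ belongs to a round $t\le k/\nu$, which proves the bound. □

For one flat direction, the loss of $3$ in the exponent can be removed.

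**Theorem 4.2** *Let $0<\kappa<2^{-r}$. For every deterministic method as above there is $g\in\mathcal G(n,r,1)$, with a Jacobian of corank one at a zero, such that $\|g(x_k)\|\ge\kappa^{k-1}$ for all $k\ge1$.*

*Proof* As before, assume $n=1$. Choose $0<\omega<\frac12$ with $\kappa<\omega^r$, and put $\tau=\frac12-\omega$. Define $c_t$, $Q_t$ and $x^*$ by (4.1), and let $\epsilon_t=\operatorname{sign}(x_{t+1}-c_t)$. Let $t^+$ be the next index after $t$ with the same sign, with $\kappa^{t^+}=0$ if there is none.

Take a smooth nondecreasing function $\phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. Set

$$g(x)=\sum_{t\ge0}\epsilon_t(\kappa^t-\kappa^{t^+})\,\phi\Big(\frac{\epsilon_t(x-c_{t+1})-\omega^{t+1}}{\tau\omega^t}\Big).$$

The series converges in $C^r$ because $\kappa<\omega^r$. Each term is nondecreasing and vanishes near $x^*$. Thus $g$ is nondecreasing, and it vanishes at $x^*$ with its derivatives up to order $r$.

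The point $x_{t+1}$ satisfies $\epsilon_t(x_{t+1}-c_t)\ge0$. It lies beyond $Q_{t+1}$ in the direction $\epsilon_t$, at distance at least $\tau\omega^t$. Near this point, all terms of the opposite sign therefore vanish. The terms of sign $\epsilon_t$ with index at least $t$ have $\phi=1$, and they telescope to $\epsilon_t\kappa^t$. The remaining terms have sign $\epsilon_t$ and are determined by $\epsilon_0,\dots,\epsilon_t$.

So the germ at $x_{t+1}$ can be reported before any later choice is made, and $|g(x_{t+1})|\ge\kappa^t$. □

Theorems 3.2, 4.1 and 4.2 together prove (1.2) and (1.3).

*Remark* (i) The gain from smoothness concerns the residual. The example of Theorem 4.1 also has $\|x_k-x^*\|\ge\tau(3/16)^{k/\nu}$ for every $r$, so no comparable gain is possible for the distance to the zero. For scalar equations this phenomenon is known from Sikorski and Trojan [16].

(ii) Algorithm 2 establishes an attainable asymptotic rate and is not proposed as a practical solver. We give no bound on its number of restarts or on its arithmetic work. The exact value of $R^*(n,r,\nu)$ for $\nu\ge2$ remains open. So does the corresponding rate for nonsymmetric monotone maps, since Lemma 3.2 relies on the convex potential.
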